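# Subexponential Bi-criteria Approximations for Generalized k-Mean/Median/Center with Fixed k

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how to fit $k$ flats of dimension $j$ to $n$ points in $\mathbb R^d$ when $k$ is fixed and $j$ is large. Even for $k=2$ it is NP-hard to achieve any finite approximation ratio. The known bi-criteria algorithms return more than $k$ flats of dimension $j$, and still take time exponential in $j$. We show that this exponential dependence can be avoided.

For fixed $k$ and $\varepsilon$, and arbitrary points with integer coordinates bounded by $\Delta$, we compute $L\log n$ flats of dimension exactly $j$ in time $nL(d\log\Delta)^{O(1)}$. Their cost is at most $1+\varepsilon$ times that of the best $k$ flats. With $L=2^{\tilde O(j^{2/3})}$ this holds for the median, mean and center objectives simultaneously. For the center objective, and for all three objectives when the flats are hyperplanes, $L=2^{\tilde O(\sqrt j)}$ suffices. The algorithm is randomized, uses exact real arithmetic, and assumes nothing about the distribution of the points or the separation of the flats.

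**Keywords:** Projective clustering, bi-criteria approximation, subexponential algorithms, hyperplane cover

## 1. INTRODUCTION

In projective clustering we are given a set $P$ of $n$ points in $\mathbb R^d$, and we seek $k$ flats of dimension $j$ that pass close to them. For a set $F$ of flats and $1\le q\le\infty$, let $\mathrm{cost}_q(F)$ be the $\ell_q$ norm of the vector $(\mathrm{dist}(p,F))_{p\in P}$. Let $\mathrm{opt}_q$ be its minimum over all sets of $k$ $j$-flats. The cases $q=1,2,\infty$ are the *median*, *mean* and *center* problems.

The problem is hard for large $k$, and it is also hard for large $j$. Deciding whether two hyperplanes cover a point set is NP-hard [2], so any finite approximation ratio is NP-hard already for $k=2$.

Feldman, Fiat, Segev and Sharir [6] dealt with large $k$ by means of an $(\alpha,\beta)$ *bi-criteria approximation*, a set of $\alpha$ $j$-flats of cost at most $\beta\cdot\mathrm{opt}_q$. For fixed $j$ their running time is polynomial in $k$. However, $\alpha$, $\beta$ and the running time are all exponential in $j$. Their algorithm spans each flat by $j+1$ sampled points, and a random tuple of this size may come from a single cluster with probability as low as $k^{-j}$.

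Later work improved $\alpha$ and $\beta$ [7] and constructed coresets for integer inputs [19, 20]. The running times remain at least exponential in $j$. Faster algorithms are known under additional assumptions. One example is a subspace that contains more than a $j/d$ fraction of the points [9]. Another is the related problem of mixed linear regression with Gaussian covariates [3, 5].

We show that the bi-criteria relaxation also helps with large $j$. To our knowledge, ours is the first algorithm for worst-case inputs that returns $j$-flats, has a bounded ratio, and depends subexponentially on $j$ in both the running time and the number of flats. This is new already for two hyperplanes. Table 1 compares the bounds.

| Objective | $\alpha$ | $\beta$ | Time | Ref. |
|---|---|---|---|---|
| mean; median; center | $k$ | $1+\varepsilon$ | $dn^{\mathrm{poly}(j)}$ | [4]; [16]; [10] |
| all three | $(j\log\log n)^{O(j)}\log n$ | $2^{O(j)}$ | $dn\,j^{O(j)}$ | [6] |
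| median | $O(\log n)$ | $1+\varepsilon$ | $dn\,2^{\mathrm{poly}(j)}$ | [7] |
| all three | $2^{\tilde O(\sqrt j)}\log n$ | $2^{\tilde O(\sqrt j)}$; $1+\varepsilon$ for center | $n\,2^{\tilde O(\sqrt j)}$ | ⋆ |
| all three | $2^{\tilde O(j^{2/3})}\log n$ | $1+\varepsilon$ | $n\,2^{\tilde O(j^{2/3})}$ | ⋆ |
| all three, $j=d-1$ | $2^{\tilde O(\sqrt j)}\log n$ | $\varepsilon$ | $n\,2^{\tilde O(\sqrt j)}$ | ⋆ |

**Table 1:** Bounds for fixed $k$ and $\varepsilon$. Rows marked ⋆ are proved here. They assume integer coordinates bounded by $\Delta$, and their running times omit a factor $(d\log\Delta)^{O(1)}$.

### 1.1 Some implications and limitations

Keep $k$ and $\varepsilon$ fixed and the input integral. Then a $(1+\varepsilon)$-approximation with $n^{o(1)}$ flats takes time $n^{1+o(1)}(d\log\Delta)^{O(1)}$ whenever $j\le(\log n)^{3/2-c}$ for a constant $c>0$. For the center objective, or for hyperplanes, the range extends to $j\le(\log n)^{2-c}$. Bounds exponential in $j$ cease to be polynomial beyond $j=O(\log n)$.

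The guarantee is multiplicative, so it includes exact covering. If $k$ hyperplanes cover $P$, we find a cover by $2^{\tilde O(\sqrt d)}\log n$ hyperplanes.

We use many more flats than the exponential-time algorithm of [7]. As in [6], the result is informative only when $n$ is much larger than the number of flats. The notation $\tilde O$ hides a factor $(\log j)^{O(k^2)}$, so the result is one for small $k$. We do not know whether the exponents $1/2$ and $2/3$ can be lowered.

### 1.2 Earlier techniques that we use

The outer loop, which repeatedly removes well-served points, follows [6]. So does the use of parallel translates to reduce $\beta$. Lemma 3.1 is a regularized scatter estimator of the kind studied in [13], and plays the role of the radial isotropic position of [8, 9].

Random caps, and the square root that they produce, come from the work of Lovett [14] and Rothvoss [15] on the log-rank conjecture. Related ideas were used algorithmically in [1]. Connections with point–hyperplane incidences appear in [12, 17]. Those are existence results about exact incidences with a given family of hyperplanes, whereas here the flats are unknown and the points are only near them.

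The reweighting in Lemma 3.5 is the "pretty good measurement" of quantum information [11], analyzed by a $\chi^2$ inequality as in [18]. The main new step is Lemma 3.4.

## 2. RESULTS

### 2.1 Informal overview

It suffices to find one flat that serves a $1/L$ fraction of the remaining points. Suppose that almost all of them lie near $k$ unknown flats. We shrink the point set until one flat fits it.

- After a suitable normalization, either a spectral computation finds a good flat, or every cluster is thin in some direction in which the whole set is not thin.
- A random cap that leans slightly in that direction contains few points of the cluster. Such a cap keeps a $2^{-\tilde O(\sqrt j)}$ fraction of the points, and we draw one with probability $2^{-\tilde O(\sqrt j)}$.
- The clusters cannot all become rare. The difficulty is that a cap that suppresses one cluster can bring back another that was suppressed earlier.
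- This happens only if the direction has a heavy tail. A heavy tail lets us suppress the new cluster much more strongly than the one that returns. A weighted lexicographic potential then bounds the number of caps by $(\log j)^{O(k)}$.

This gives a flat whose distances are too large by a factor $O(\sqrt j)$. To remove that factor, we first reduce the ambient dimension to about $j+\rho$. We then translate the flat at random in the few remaining directions.

### 2.2 The Algorithm

**Notation.** Throughout, $k$ and $\varepsilon$ are fixed and $2\le j<d$. Constants may depend on $k$ and $\varepsilon$. We put $J=j+1$. Projected point sets are treated as multisets, and *subspace* means linear subspace.

**Model.** We count operations on real numbers. Diagonalizing a symmetric matrix is taken to cost time polynomial in its order. We may sample Gaussian and uniform random variables. A procedure that fails returns an arbitrary flat.

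**THEOREM 2.1.** *Fix $k\ge1$ and $0<\varepsilon<1$. Let $P\subseteq\{-\Delta,\dots,\Delta\}^d$ have $n$ points, where $n,\Delta\ge2$, and let $2\le j<d$. In each case below, the algorithm of Figure 1, with suitable parameters, returns a set $F$ of at most $L\log n$ $j$-flats in time $nL(d\log\Delta)^{O(1)}$. With probability at least $1/2$,*

$$\mathrm{cost}_q(F)\le\beta\cdot\mathrm{opt}_q\qquad\text{for all }1\le q\le\infty .$$

*(a) $L=2^{\tilde O(\sqrt j)}$, with $\beta=L$ for all $q$ and $\beta=1+\varepsilon$ for $q=\infty$.*

*(b) $L=2^{\tilde O(j^{2/3})}$, with $\beta=1+\varepsilon$.*

*(c) If $j=d-1$: $L=2^{\tilde O(\sqrt j)}$, with $\beta=\varepsilon$.*

PROOF. We assume $\varepsilon\le1/10$ and prove the bounds with $O(\varepsilon)$ in place of $\varepsilon$, which suffices after rescaling. One round of the algorithm is provided by the following theorem, proved in Section 3.

**THEOREM 2.2.** *Fix $k$ and $0<\varepsilon\le1/10$. Let $h,\rho\in\{1,\dots,j\}$ and $0<\xi\le1$. There are numbers*

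$$\delta=\delta(h,j,k)=2^{-\tilde O(h)},\qquad L_0=2^{\tilde O(h+j/h+j/\rho+\rho\log(2/\xi))},$$

*and a randomized procedure* ONE-FLAT$(Q,r,R)$ *with the following property.*

*Call a pair $r,R>0$* admissible *for a finite set $Q\subset\mathbb R^d$ if, for some set of $k$ $j$-flats, at least $2\varepsilon|Q|$ points of $Q$ are within distance $r$ of it and at most $\varepsilon\delta|Q|$ are farther than $R$. For an admissible pair, with probability at least $1/L_0$, the procedure returns a $j$-flat within distance*

$$(1+4\varepsilon)r+\xi R \tag{2.1}$$

*of at least $|Q|/L_0$ points of $Q$. It always runs in time $|Q|(L_0d\log\Gamma)^{O(1)}$, where $\Gamma=2+\max_{p\in Q}\|p\|/\min\{r,R\}$.*

*If $j=d-1$, we may take $\rho=1$, omit the term $j/\rho$, and replace (2.1) by $\xi R$.*

We first fix the range of radii. Put $w=(2d\Delta)^{-j-1}$. *If a subset of $P$ is at distance less than $w$ from a $j$-flat, then it is contained in a $j$-flat.* Otherwise, take $j+2$ affinely independent points of the subset, and let $X$ be the integer $d\times J$ matrix of their differences from the first. We have $\det X^TX\ge1$ and $\|X\|\le2d\Delta$, so the least singular value of $X$ is at least $(2d\Delta)^{-j}$. But $X$ is at distance less than $2wd$ from a matrix of rank at most $j$, a contradiction.

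Consequently, either $\mathrm{opt}_q=0$ for all $q$, or $\mathrm{opt}_q\ge w$ for all $q$. Also $\mathrm{opt}_q\le 2nd\Delta$. Let $\mathcal R$ be the geometric progression with ratio $1+\varepsilon$ that starts at $r_0=\varepsilon w/(4n)$ and ends just above $2nd\Delta$. Since $n\le(2\Delta+1)^d$, the quantities $|\mathcal R|$, $\log n$ and $\log\Gamma$ are all $(d\log\Delta)^{O(1)}$.

```
Algorithm PEEL-FLATS(P, k, j)
1  Q ← P,  F ← ∅
2  while Q ≠ ∅
3     for every pair (r,R) of radii in ℛ,
         run ONE-FLAT(Q,r,R) independently ⌈L₀ ln(2n)⌉ times
4     among the flats returned, choose f minimizing
         the ⌈|Q|/L₀⌉-th smallest distance from Q to f
5     Y ← the ⌈|Q|/L₀⌉ points of Q nearest to f
6     if some j-flat contains Y, replace f by that flat
7     F ← F ∪ {f},  Q ← Q \ Y
8  return F
```

**Figure 1:** The bi-criteria algorithm.

There are at most $\min\{n,\,1+L_0\ln n\}$ rounds, and the sizes of the sets $Q$ sum to at most $nL_0$. Thus the size and time bounds hold with $L=L_0^{O(1)}$.

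In each round, consider the admissible pair in $\mathcal R^2$ that minimizes (2.1). All the runs for this pair fail with probability at most $1/(2n)$. So, with probability at least $1/2$, in every round the removed points satisfy the bound (2.1) for *every* admissible pair in $\mathcal R^2$. Assume this event, which does not depend on $q$.

Fix $q$, and let $r_1\ge\dots\ge r_n$ be the distances from the points of $P$ to an optimal solution. When $|Q|=m$, the radii $r_{\lceil(1-2\varepsilon)m\rceil}$ and $r_{\lceil\varepsilon\delta m\rceil}$, rounded up to $\mathcal R$, form an admissible pair. Name the points $p_n,p_{n-1},\dots,p_1$ in their order of removal. The point $p_i$ is removed when $m\ge i$, so

$$\mathrm{dist}(p_i,F)\le(1+\varepsilon)\Big((1+4\varepsilon)\,r_{\lceil(1-2\varepsilon)i\rceil}+\xi\,r_{\lceil\varepsilon\delta i\rceil}\Big)+3r_0 .$$

If $\mathrm{opt}_q=0$, each set $Y$ is within $3r_0<w$ of the flat chosen in line 4, and line 6 makes the cost zero.

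Otherwise $3nr_0\le\varepsilon\,\mathrm{opt}_q$. For $0<c\le1$ and finite $q$, monotonicity gives $r_{\lceil ci\rceil}^q\le c^{-1}\int_{c(i-1)}^{ci}r_{\lceil x\rceil}^q\,dx$. Hence the vector $(r_{\lceil ci\rceil})_{i\le n}$ has $\ell_q$ norm at most $c^{-1/q}\mathrm{opt}_q$. This also holds for $q=\infty$. By the triangle inequality,

$$\mathrm{cost}_q(F)\le\Big(1+O(\varepsilon)+2\xi(\varepsilon\delta)^{-1/q}\Big)\,\mathrm{opt}_q .$$

With the hyperplane version of Theorem 2.2, the leading term $1$ is absent. It remains to choose the parameters.

- For (a), take $h=\rho=\lceil\sqrt j\rceil$ and $\xi=\varepsilon$. The ratio is $1+O(\varepsilon)$ for $q=\infty$, and $O(1/\delta)$ for every $q$.
- For (b), take $h=\rho=\lceil j^{1/3}\rceil$ and $\xi=\varepsilon^2\delta$. Each term in the exponent of $L_0$ is then $\tilde O(j^{2/3})$.
- For (c), take $h=\lceil\sqrt j\rceil$ and $\xi=\varepsilon^2\delta$. □

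## 3. PROOF OF THEOREM 2.2

Lemma 3.1 supplies the normalization. Lemma 3.2 shows that it yields either a good subspace or a thin direction for every cluster. Lemma 3.3 describes the effect of one random cap. Lemma 3.4 combines these to find a roughly correct flat. Lemma 3.5 reduces the ambient dimension, after which a random translation completes the proof.

**LEMMA 3.1.** *Let $\mu$ be a distribution on a finite set $S\subset\mathbb R^d$, and let $\eta,D>0$. One can compute weights $\omega:S\to(0,1]$ such that*

$$\Sigma=\eta I+\mathbb E[\omega(x)xx^T],\qquad \phi(x)=\sqrt{\omega(x)/D}\;\Sigma^{-1/2}x$$

*satisfy*

$$\tfrac12(1-\omega(x))\le\|\phi(x)\|^2\le1,\qquad \mathbb E[\phi\phi^T]=(I-\eta\Sigma^{-1})/D. \tag{3.1}$$

*Moreover, for every subspace $V$,*

$$\mathrm{dist}(x,V)\le1\ \Longrightarrow\ \mathrm{dist}(\phi(x),\Sigma^{-1/2}V)^2\le 1/(\eta D). \tag{3.2}$$

*The time is $|S|\big(d\log(2+\max\|x\|^2/\eta)\big)^{O(1)}$.*

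PROOF. Start with $\Sigma_0=\eta I$, and iterate

$$\omega_t(x)=\frac1{1+x^T\Sigma_t^{-1}x/D},\qquad\Sigma_{t+1}=\eta I+\mathbb E[\omega_t(x)xx^T].$$

By induction, $\Sigma_t\preceq\Sigma_{t+1}\preceq(\eta+\max\|x\|^2)I$. Stop at the first $t$ with $\Sigma_{t+1}\preceq2\Sigma_t$. Every earlier step at least doubles the determinant, which bounds the time.

Take $\omega=\omega_t$, so that $\Sigma=\Sigma_{t+1}$. Since $\omega(x)\,x^T\Sigma_t^{-1}x/D=1-\omega(x)$, we get $(1-\omega)/2\le\|\phi\|^2\le1-\omega$. The second part of (3.1) follows from the definition of $\Sigma$. Finally, (3.2) follows from $\Sigma\succeq\eta I$ and $\omega\le1$. □

**LEMMA 3.2.** *Let $V_1,\dots,V_k$ be $J$-dimensional subspaces of a space of dimension greater than $J$. Let $B_i$ be the set of points within distance $1$ of $V_i$. Let $\mu$ be uniform on $S$, and suppose that $\mu(\bigcup_i B_i)\ge31/32$. Apply Lemma 3.1 with $\eta=64$ and $D=32kJ$, and put $a=1/(8\sqrt D)$.*

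*(i) If the $(J+1)$-st largest eigenvalue of $\Sigma$ is at most $128$, then at least half of $S$ is within distance $8\sqrt D$ of the span $V$ of the top $J$ eigenvectors.*

*(ii) Otherwise, for every $i$ there is a unit vector $u$ such that $z(x)=\langle u,\phi(x)\rangle$ satisfies $z\le a$ on $B_i\cap S$, and $\mu(z\ge4a)\ge1/(8D)$.*

PROOF. (i) Split $\phi$ into its component in $\Sigma^{-1/2}(V_1+\dots+V_k)$ and the orthogonal component. By (3.1) and (3.2),

$$\mathbb E\|\phi\|^2\le\frac{kJ}{D}+\frac1{64D}+\frac1{32}\le\frac18 .$$

So at least half of the points have $\|\phi\|^2\le1/4$. For these, $\omega\ge1/2$ and $x^T\Sigma^{-1}x=D\|\phi\|^2/\omega\le D/2$. Hence $\mathrm{dist}(x,V)^2\le128\,x^T\Sigma^{-1}x\le64D$.

(ii) The span of the top $J+1$ eigenvectors contains a unit vector $u$ orthogonal to $\Sigma^{-1/2}V_i$. By (3.2), $|z|\le a$ on $B_i\cap S$. By (3.1), $|z|\le1$ and $\mathbb Ez^2\ge1/(2D)$. Since $16a^2=1/(4D)$, we get $\mu(|z|\ge4a)\ge1/(4D)$. Replace $u$ by $-u$ if necessary. □

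Let $\hat\phi(x)$ be the unit vector obtained by appending the coordinate $\sqrt{1-\|\phi(x)\|^2}$ to $\phi(x)$. We append a zero to $u$, so that $z=\langle u,\hat\phi\rangle$. Write $y_+=\max\{y,0\}$.

The next lemma says that, with a certain probability, a random cap behaves like a reweighting that favors large $z$. Drawing the cap requires no knowledge of $u$.

**LEMMA 3.3.** *Let $\mu$ be a distribution on $S$, and let $B_1,\dots,B_k$ be any sets. Let $u$ and $\hat\phi(x)$, $x\in S$, be unit vectors, and put $z=\langle u,\hat\phi\rangle$. For $t\ge1$ and $\lambda\ge0$, define*

$$H=\tfrac12\big(t^2-(t-\lambda z_+)_+^2\big),$$

*and assume that $\mathbb Ee^H\ge2$. Let $g$ be a standard Gaussian vector, and let $C=\{x\in S:\langle g,\hat\phi(x)\rangle\ge t\}$. With probability at least $e^{-\lambda^2-8t^2}$, we have $\mu(C)\ge e^{-4t^2}$ and*

$$\mu(B_i\mid C)\le24kt\cdot\frac{\mathbb E[\mathbf 1_{B_i}e^H]}{\mathbb Ee^H}\qquad\text{for all }i .$$

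PROOF. First draw $g$ from $N(\lambda u,I)$. A point then belongs to $C$ with probability $\bar\Phi(t-\lambda z)$, where $\bar\Phi$ is the standard Gaussian tail. For $y\ge0$ we have the standard estimates

$$\frac{e^{-y^2/2}}{\sqrt{2\pi}\,(1+y)}\le\bar\Phi(y)\le e^{-y^2/2}.$$

Thus this probability is at most $e^{H-t^2/2}$, and for $z\ge0$ it is at least $e^{H-t^2/2}/(6t)$. The points with $z<0$ contribute at most $1$ to $\mathbb Ee^H$. So the expectations $m$ of $\mu(C)$ and $m_i$ of $\mu(B_i\cap C)$ satisfy

$$m\ge\frac{e^{-t^2/2}\,\mathbb Ee^H}{12t},\qquad m_i\le e^{-t^2/2}\,\mathbb E[\mathbf 1_{B_i}e^H].$$

In particular, $m/4\ge e^{-t^2/2}/(24t)\ge e^{-4t^2}$.

The random variable

$$\mu(C)-\sum_{i:\,m_i>0}\frac{m}{2km_i}\,\mu(B_i\cap C)$$

is at most $1$ and has expectation at least $m/2$. Hence the event $\mathcal E$ that it is at least $m/4$ has probability at least $m/4$. On $\mathcal E$ we have $\mu(C)\ge m/4$ and $\mu(B_i\mid C)\le2km_i/m$, as required.

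The density of $N(\lambda u,I)$ with respect to $N(0,I)$ has second moment $e^{\lambda^2}$. By Cauchy–Schwarz, $\mathcal E$ has probability at least $(m/4)^2e^{-\lambda^2}$ under $N(0,I)$. □

**LEMMA 3.4.** *Let $1\le h\le j$ and $D=32kJ$. There is a number $\delta=\delta(h,j,k)=2^{-\tilde O(h)}$ and a randomized procedure that, given $Q$ and $R>0$, does the following. Suppose that at most $\delta|Q|$ points of $Q$ are farther than $R$ from some set of $k$ $j$-flats. Then, with probability at least $2^{-\tilde O(h+j/h)}$, it returns a $j$-flat within distance $32\sqrt D\,R$ of at least $\delta|Q|$ points.*

PROOF. *Passing to subspaces.* Scale so that $R=1$. Let $T=\max_{p\in Q}\|p\|+16\sqrt D$, and replace each $p$ by $x=(p,T)$. Replace each of the $k$ flats $f_i$ by the $J$-dimensional subspace $V_i=\mathrm{span}(f_i\times\{T\})$. This does not increase distances.

Conversely, suppose that a $J$-dimensional subspace $V$ contains a point $(p+v,T+v_0)$ within $8\sqrt D$ of $x$. Then $|v_0|\le T/2$, so $f=\{y:(y,T)\in V\}$ is a $j$-flat. It contains the point $T(p+v)/(T+v_0)$, whose distance from $p$ is

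$$\frac{\|Tv-v_0p\|}{T+v_0}\le32\sqrt D .$$

It therefore suffices to reach case (i) of Lemma 3.2 on a large subset.

*The procedure.* Define

$$A=\lceil c\ln D\rceil,\qquad N=A^k,\qquad b=100N,\qquad K=b^{2k}Ah,\qquad\delta=\tfrac1{32}e^{-32NK}.$$

Since $\ln K=O(k^2\ln A+\ln D)$, we can choose the constant $c=c(k)$ so that

$$A\ge\ln(8D)\qquad\text{and}\qquad A\ge2\ln\big(24k\sqrt{8K}\big). \tag{3.3}$$

In particular, $A\ge1+\ln K$ and $A\ge\ln(2k)$.

Start with $S$ equal to the set of all lifted points, and repeat the following at most $N$ times.

1. Normalize $S$ as in Lemma 3.2. In case (i), return the flat determined by $V$.
2. Choose $s$ uniformly from $\{b,b^3,\dots,b^{2k-1}\}$, and draw a standard Gaussian vector $g$.
3. Replace $S$ by $\{x\in S:\langle g,\hat\phi(x)\rangle\ge\sqrt{8sAh}\}$.

The procedure fails if $S$ becomes empty or the iterations run out.

*The potential.* Let $B_i$ be as in Lemma 3.2, and let $\mu$ be uniform on the current set $S$. The *rarity* $\kappa_i$ of cluster $i$ is the number $-\ln\mu(B_i)$, truncated to the interval $[1,K]$. Sort the rarities as $\kappa_{(1)}\ge\dots\ge\kappa_{(k)}$, and put

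$$\Psi(S)=\sum_{l=1}^kA^{k-l}\ln\kappa_{(l)} .$$

Since $\ln K\le A-1$, we have $0\le\Psi<N$. Call an iteration *good* if it keeps at least an $e^{-32K}$ fraction of $S$ and increases $\Psi$ by at least $1$.

**Claim.** *If $\mu(\bigcup_iB_i)\ge31/32$ and case (ii) holds, then the iteration is good with probability at least $k^{-1}\exp(-8b^{2k}AD/h-64K)$.*

To prove the claim, choose $i^*$ with $\mu(B_{i^*})\ge1/(2k)$, so that $\kappa_{i^*}\le A$. Take $u$ and $z$ from Lemma 3.2(ii) for this cluster. Put

$$t_0=\sqrt{8Ah},\qquad\lambda_0=\frac{A}{at_0},\qquad H_0=\tfrac12\big(t_0^2-(t_0-\lambda_0z_+)_+^2\big).$$

The function $H_0$ is nondecreasing in $z$ and takes values in $[0,4Ah]$. If $z\le a$, then $H_0\le\lambda_0t_0a=A$. If $z\ge4a$, then $H_0\ge4A-A/h\ge3A$.

Let $\psi(s)=\ln\mathbb Ee^{sH_0}$. This function is convex and $\psi(0)=0$, so $\psi(bs)\ge b\psi(s)$. For $s\ge1$, Lemma 3.2(ii) and (3.3) give

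$$2sA\le3sA-\ln(8D)\le\psi(s)\le4sAh. \tag{3.4}$$

The $k$ intervals $[\psi(s/b),\psi(bs))$, for $s=b,b^3,\dots,b^{2k-1}$, are disjoint. The rarity $\kappa_{i^*}\le A<\psi(1)$ lies below all of them. Only $k-1$ rarities remain, so one of the intervals contains none. With probability at least $1/k$, step 2 selects such a value of $s$. Every cluster is then of one of two kinds:

- *strong*, meaning $\kappa_i\ge\psi(bs)$;
- *weak*, meaning $\kappa_i<\psi(s/b)\le\psi(s)/b$.

Cluster $i^*$ is weak.

Apply Lemma 3.3 with $t=\sqrt s\,t_0$ and $\lambda=\sqrt s\,\lambda_0$. Then $H=sH_0$, and $\mathbb Ee^H\ge2$ by (3.4). Also $t^2\le8K$ and $\lambda^2=8sAD/h$. So, with the overall probability stated in the claim, the cap $C$ has $\mu(C)\ge e^{-32K}$ and, by (3.3),

$$\mu(B_i\mid C)\le e^{A/2-\psi(s)}\;\mathbb E[\mathbf 1_{B_i}e^{sH_0}]\qquad\text{for all }i. \tag{3.5}$$

For $i^*$, the last expectation is at most $e^{sA}\le e^{\psi(s)/2}$, and $A/2\le\psi(s)/4$. Since $\psi(s)/4\le K$ by (3.4), the new rarity of $i^*$ is at least $\psi(s)/4$.

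For a strong cluster we have $\kappa_i>1$, so $\mu(B_i)\le e^{-\kappa_i}$. Hölder's inequality gives

$$\mathbb E[\mathbf 1_{B_i}e^{sH_0}]\le\mu(B_i)^{1-1/b}\,e^{\psi(bs)/b}\le e^{-(1-2/b)\kappa_i}.$$

By (3.5), its new rarity is at least $(1-2/b)\kappa_i$, which exceeds $\psi(s)/4$.

Suppose that there are $m-1$ strong clusters, where $1\le m\le k$. We compare the sorted rarities before and after the iteration.

- In positions $1,\dots,m-1$, each new value is at least $1-2/b$ times the old one.
- In position $m$, the old value is below $\psi(s)/b$. The new value is at least $\psi(s)/4$, because the strong clusters and $i^*$ all reach this value.
- In later positions, each logarithm drops by at most $\ln K\le A-1$. These positions lose less than $A^{k-m}$ in total.

Using $\ln(1-2/b)\ge-4/b$, the increase of $\Psi$ is at least

$$-\frac{4A^k}{b}+A^{k-m}\Big(\ln\frac b4-1\Big)\ \ge\ -0.04+\ln25-1\ \ge\ 1 .$$

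This proves the claim.

*Conclusion.* As long as all iterations are good, $|S|\ge e^{-32NK}|Q|=32\delta|Q|$. Hence at most $1/32$ of $S$ lies outside $\bigcup_iB_i$, and both the claim and Lemma 3.2 continue to apply. There cannot be $N$ consecutive good iterations, since $0\le\Psi<N$. Thus, with probability at least

$$\Big(k^{-1}\exp(-8b^{2k}AD/h-64K)\Big)^N=2^{-\tilde O(h+j/h)},$$

the procedure reaches case (i) through good iterations. The flat that it returns then serves at least $|S|/2\ge\delta|Q|$ points. □

The next lemma loses almost nothing in distance, at the price of $\rho$ extra dimensions.

**LEMMA 3.5.** *Let $\nu=\varepsilon/k$ and $1\le\rho\le j$. There is a number $L_1=2^{O((j/\rho)\log j)}$ and a randomized procedure that, given $Q$ and $r>0$, does the following. Suppose that some $J$-dimensional subspace $U$ is within distance $r$ of at least $\nu|Q|$ points. Then, with probability at least $1/L_1$, it returns a subspace of dimension $\min\{d,J+\rho\}$ within distance $(1+4\varepsilon)r$ of at least $|Q|/L_1$ points.*

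PROOF. Scale so that $r=1$, and let $B$ be the set of points within distance $1$ of $U$. We maintain a distribution $\mu$ on $Q$, initially uniform. We analyze one iteration assuming $\mu(B)\ge\nu$, and write $\mathbb E_B$ for expectation conditioned on $B$.

Apply Lemma 3.1, this time with $\eta=2/(\varepsilon\rho)$ and $D=4J/\varepsilon$. Put $\theta=1/(\eta D)=\varepsilon^2\rho/(8J)$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of $\mathbb E[\phi\phi^T]$, and let $\tau=\sum_{l>J}\sigma_l$.

*Case 1: $\tau\le(1+\varepsilon)\theta$.* We return the span $G$ of the top $\min\{d,J+\rho\}$ eigenvectors.

By (3.1), the matrix $\mathbb E[\omega xx^T]$ has the same eigenvectors, with eigenvalues $\sigma_l/(\theta(1-D\sigma_l))$. For $l>J+\rho$ we have $D\sigma_l\le2D\theta/\rho=\varepsilon$. Therefore

$$\mathbb E[\omega\,\mathrm{dist}(x,G)^2]\le\frac{1+\varepsilon}{1-\varepsilon}.$$

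Also $\mathbb E\|\phi\|^2\le J/D+2\theta\le\varepsilon/2$, so $\mathbb E\omega\ge1-\varepsilon$. If the points within $1+4\varepsilon$ of $G$ had mass less than $\varepsilon$, the displayed expectation would be at least $(1-2\varepsilon)(1+4\varepsilon)^2$. This is too large for $\varepsilon\le1/10$. So these points have mass at least $\varepsilon$.

*Case 2: $\tau>(1+\varepsilon)\theta$.* We reweight $\mu$ so as to increase $\mu(B)$.

Let $\zeta=\nu(\varepsilon\theta)^2/(64J)$. Let $\Pi$ be the orthogonal projection onto the span of the eigenvectors with $\sigma_l\ge\zeta$, and let $\Pi'=I-\Pi$. On $\mathrm{range}(\Pi)\oplus\mathbb R^2$, define the block-diagonal matrix

$$Z(x)=(\Pi\phi)(\Pi\phi)^T\ \oplus\ \big(\|\Pi'\phi\|^2+\zeta\big)\ \oplus\ \big(2-\zeta-\|\phi\|^2\big).$$

It is positive semidefinite with trace $2$, and $\bar Z=\mathbb EZ\succeq\zeta I$. Put

$$W(y,x)=\tfrac12\,\mathrm{tr}\big(Z(y)\bar Z^{-1/2}Z(x)\bar Z^{-1/2}\big).$$

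Then $0\le W\le2/\zeta$, and $\mathbb E_xW(y,x)=1$ for every $y$. The procedure draws $y$ from $\mu$ and replaces $\mu$ by the distribution $\mu(x)W(y,x)$.

For the analysis, let $Z_B=\mathbb E_BZ$ and $X=\bar Z^{-1/4}(Z_B-\bar Z)\bar Z^{-1/4}$. Since $\mathrm{tr}(\bar Z^{1/2}X)=\mathrm{tr}(Z_B-\bar Z)=0$,

$$\mathbb E_{y\in B}\,\mathbb E_{x\in B}\,W(y,x)=\tfrac12\|\bar Z^{1/2}+X\|_F^2=1+\tfrac12\|X\|_F^2. \tag{3.6}$$

We bound $\|X\|_F$ from below using a test matrix. Let $\Lambda$ be the orthogonal projection onto $\Sigma^{-1/2}U$, and let $M=(\Pi-\Pi\Lambda\Pi)\oplus1\oplus0$. Then $0\preceq M\preceq I$, and

$$\mathrm{tr}(MZ(x))=\|\phi\|^2-\|\Lambda\Pi\phi\|^2+\zeta .$$

Since $\Lambda$ has rank $J$, the value $v=\mathrm{tr}(M\bar Z)$ is at least $\tau>(1+\varepsilon)\theta$.

On $B$, (3.2) gives $\|\phi\|^2-\|\Lambda\phi\|^2\le\theta$. Moreover,

$$\|\Lambda\phi\|^2-\|\Lambda\Pi\phi\|^2\le2\|\Lambda\Pi'\phi\|,\qquad\mathbb E_B\|\Lambda\Pi'\phi\|^2\le J\zeta/\nu .$$

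Hence

$$\mathrm{tr}(MZ_B)\le\theta+\zeta+2\sqrt{J\zeta/\nu}\le(1+\varepsilon/2)\theta\le(1-\varepsilon/4)v .$$

By Cauchy–Schwarz and $M\preceq I$,

$$\frac{\varepsilon v}4\le\mathrm{tr}\big(M(\bar Z-Z_B)\big)\le\|X\|_F\sqrt{\mathrm{tr}(M\bar Z^{1/2}M\bar Z^{1/2})}\le\|X\|_F\sqrt v .$$

So (3.6) is at least $1+2\gamma$, where $\gamma=\varepsilon^2\theta/64=\Theta(\rho/j)$.

The reweighting multiplies $\mu(B)$ by $\mathbb E_{x\in B}W(y,x)$. This factor is at most $1/\nu$, and its mean over $y\in B$ is at least $1+2\gamma$. Conditioned on $y\in B$, it is therefore at least $1+\gamma$ with probability at least $\gamma\nu$. Unconditionally, the probability is at least $\gamma\nu^2$.

*Conclusion.* Such an increase can occur at most $m=\lfloor\ln(1/\nu)/\ln(1+\gamma)\rfloor=O(j/\rho)$ times in a row. We allow $m+1$ iterations. With probability at least $(\gamma\nu^2)^m$ we reach Case 1. At that time $\mu$ is at most $(2/\zeta)^m$ times the uniform distribution, so a set of mass $\varepsilon$ has at least $\varepsilon(\zeta/2)^m|Q|$ points. Since $1/\gamma$ and $1/\zeta$ are polynomial in $j$, the lemma follows. □

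We can now prove Theorem 2.2.

PROOF. Take $\delta$ and $D=32kJ$ from Lemma 3.4, and $L_1$ from Lemma 3.5. Let $F^*$ be a set of flats witnessing that $(r,R)$ is admissible. Call a point *far* if its distance from $F^*$ exceeds $R$. The procedure ONE-FLAT has three steps.

*Step 1: reduce the dimension.* We remove disjoint parts from $Q$ until at least $\varepsilon|Q|$ points are gone. Until then, the remaining set $Q'$ has at least $\varepsilon|Q|$ points within $r$ of $F^*$. So one flat of $F^*$ is within $r$ of at least $\nu|Q'|$ of them. That flat lies in a $J$-dimensional subspace, and Lemma 3.5 applies.

Run its procedure up to $\lceil L_1\ln(4L_1)\rceil$ times, until it returns a subspace within $(1+4\varepsilon)r$ of at least $|Q'|/L_1$ points of $Q'$. These points form the next part. If no run succeeds, ONE-FLAT fails.

Each part has at least $|Q|/(2L_1)$ points, so there are at most $2L_1$ parts. Thus the whole step succeeds with probability at least $1/2$. The parts contain at least $\varepsilon|Q|$ points, of which at most $\varepsilon\delta|Q|$ are far. Hence in some part at most a $\delta$ fraction is far. Choose a part uniformly at random. With probability at least $1/(2L_1)$ it has this property. Let $G$ be its subspace.

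*Step 2: find a rough flat.* Project the part orthogonally onto $G$. The projection of each flat of $F^*$ lies in a $j$-flat of $G$, and projection does not increase distances. So Lemma 3.4 applies inside $G$. With probability at least $2^{-\tilde O(h+j/h)}$, it gives a $j$-flat $f\subset G$ within $32\sqrt D\,R$ of a $\delta$ fraction of the projected part.

*Step 3: translate.* The directions of $G$ orthogonal to $f$ form a space of dimension at most $\rho+1$. Translate $f$ by a uniformly random vector from the ball of radius $(32\sqrt D+1)R$ in this space, and return the result.

Each projected point served in Step 2 is within $\xi R$ of the translate with probability at least

$$p_0=\Big(\frac{\xi}{32\sqrt D+1}\Big)^{\rho+1}.$$

So, with probability at least $p_0/2$, this holds for at least a $p_0/2$ fraction of those points. The corresponding points of $Q$ are within $(1+4\varepsilon)r+\xi R$ of the returned flat.

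Altogether, with probability at least $2^{-\tilde O(h+j/h)}p_0/(8L_1)$, the returned flat serves at least $\delta p_0|Q|/(4L_1)$ points. This gives the stated value of $L_0$. The running time is dominated by $L_0^{O(1)}$ applications of Lemma 3.1.

If $j=d-1$, skip Step 1 and use all of $Q$ with $G=\mathbb R^d$. There is then no projection error and no factor $L_1$, and the translation is one-dimensional. This completes the proof of Theorem 2.2. □
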